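\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\JSD}{JSD}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Manifold Alignment of Wasserstein-Optimal Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

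\begin{abstract}
A small Wasserstein distance does not force a generated manifold to overlap the data manifold. This paper asks what happens at the minimizer, when the generator has too little capacity to reproduce the data. We measure capacity by a Sobolev norm and take smooth data on a closed manifold of any dimension. We show that when the capacity is slightly too small, the $W_1$-optimal generator still reproduces the manifold and its density \emph{exactly}, outside a shrinking neighborhood of an explicit critical set. For $W_p$ with $p>1$, under a nondegeneracy condition, the probability of landing on the data manifold instead tends to zero along the regularization path. On an elongated ellipsoid, $W_1$ errs only near the two tips, while $W_2$ misses every point. The main tool is an $\eps$-regularity theorem for a higher-order elliptic system coupled to $W_1$ transport.
\end{abstract}

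\section{Introduction}

A generative model for data on a manifold has to find the manifold as well as the density on it. \citet{lui}, adapting a notion of \citet{ab}, call the generated manifold \emph{positively aligned} with the data manifold if the two share a set of positive measure. They call a sample realistic if it lies exactly on the data manifold. They prove that a Jensen-Shannon divergence below $\log2$ forces positive alignment, whereas distributions without positive alignment are dense in every Wasserstein ball. They also conjecture that $W_2^2$ has advantages over $W_1$, because its gradient adapts to the distance.

Their density theorem concerns sublevel sets of the loss, and it treats all exponents $p$ alike. Training, however, aims at a minimizer. We therefore ask: \emph{if the generator cannot reproduce the data, is the best available generator positively aligned, and does the answer depend on $p$?}

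We show that it does depend on $p$. Just below the capacity needed for an exact fit, the $W_1$ optimum confines all of its error to a neighborhood of a critical set (Theorem~\ref{thm:main}). When that set is null, minimizing $W_1$ drives the Jensen-Shannon divergence to $0$. Minimizing $W_p$ with $p>1$ at the same capacities can drive it to its maximum $\log 2$ (Theorem~\ref{thm:p} and Proposition~\ref{prop:ex}). We also show that $W_1$ with a small Sobolev penalty has no bias at all (Theorem~\ref{thm:pen}).

The closest setting is that of \citet{khk}, who fit measures in $W_p$ under a Sobolev budget, with a free density on the fitted set. They establish existence, first variation formulas and consistency. \citet{mp} prove existence and consistency for principal manifolds with compact Riemannian templates. \citet{ks} compute the curvature bias of length-penalized curves under squared distance, a one-dimensional precursor of Theorem~\ref{thm:p}. \citet{st} study optimal Lipschitz generators for a finite sample.

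It is known that a nonsmooth loss can fit data exactly. See \citet{nik} in finite dimensions, \citet{ce} for $L^1$ denoising, and \citet{bo} for convex problems under a source condition. \citet{llsv} use a $W_1$-type loss for densities on a fixed domain. Compactly supported solutions of higher-order elliptic problems go back to \citet{bernis}. Our problem is nonconvex, the support of the unknown measure moves, and the loss couples distant points. We know of no earlier result on local exactness in this situation. Our $W_1$ theorems assume no source condition, uniqueness or second-order condition. The proof follows the blow-up and excess decay scheme of \citet{evans}. An excess decay method for quadratic transport is due to \citet{go}.

\section{Preliminaries and Definitions}

The latent space $Z$ is a smooth connected closed (compact, without boundary) Riemannian manifold of dimension $k\ge1$, with normalized volume $\mu$. Fix an integer $s>k/2+1$. A \emph{generator} is a map $G\in H^s(Z;\R^n)$. Its distribution and its capacity are
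\[
\QQ_G=G_\#\mu,\qquad R(G)=\|A^{1/2}G\|_{L^2(\mu)}^2,\qquad\text{where } A=(1-\Delta_Z)^s .
\]
We write $\PP$ for the data distribution and call $G$ \emph{exact} if $\QQ_G=\PP$. The following assumptions hold throughout.

\medskip\noindent\textbf{Assumption A}: $\PP$ has a smooth positive density on a smooth connected closed $k$-dimensional submanifold $\M\subset\R^n$.

\medskip\noindent\textbf{Assumption B}: An exact generator exists.

\medskip
By \citet{moser}, Assumption B holds whenever $Z$ is diffeomorphic to $\M$. Let $B_*>0$ be the least capacity of an exact generator, and call an exact generator \emph{cheapest} if it attains $B_*$. We abbreviate
\[
W_p(G)=W_p(\QQ_G,\PP)=\min_\gamma\Big(\int|G(z)-x'|^p\,d\gamma(z,x')\Big)^{1/p},
\]
where $\gamma$ ranges over couplings of $\mu$ and $\PP$. A generator is \emph{$W_p$-optimal at budget $B>0$} if it minimizes $W_p$ over $\{R\le B\}$. Raising the loss to a power does not change this notion. All minimizers considered below exist, because $H^s$ embeds compactly in $C^1$. We write $\pi$ for the nearest point projection onto $\M$, which is smooth near $\M$, and $\JSD\in[0,\log2]$ for the Jensen-Shannon divergence.

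\section{Sample Quality of the $W_1$ Optimum}

When $B<B_*$, some error is unavoidable. The next definition locates it.

\begin{definition}[Stress and critical set]
The \emph{stress} of an exact generator $G_*$ is $S=AG_*$. Suppose $S$ is continuous. A \emph{pressure} is a function $\varpi\in C^1(\M)$ with $D(\varpi\circ G_*)=S\cdot DG_*$; it is unique up to a constant. Put
\[
L=\max\Big\{\max_Z|S|,\ \sup_{x\ne x'\in\M}\frac{|\varpi(x)-\varpi(x')|}{|x-x'|}\Big\}.
\]
The \emph{critical set} $K\subset\M$ consists of the points $G_*(z)$ with $|S(z)|=L$, together with the points $x$ such that $|\varpi(x)-\varpi(x')|=L|x-x'|$ for some $x'\in\M\setminus\{x\}$.
\end{definition}

The set $K$ is compact. Indeed, if chords of slope $L$ shrink to a point $x$, then $|\nabla\varpi(x)|\ge L$, and so $|S|=L$ on $G_*^{-1}(x)$.

\begin{theorem}\label{thm:main}
Let $B_j<B_*$ tend to $B_*$, and let $G_j$ be $W_1$-optimal at budget $B_j$. After passing to a subsequence, $G_j$ converges in $C^1$ to a cheapest exact generator $G_*$, which has continuous stress and a pressure. Let $K$ be its critical set. For every relatively open $U\subset\M$ containing $K$, and all large $j$:
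\begin{enumerate}
\item[(i)] $G_j(z)\in\M$ whenever $\pi(G_j(z))\notin U$;
\item[(ii)] $\QQ_{G_j}(E)=\PP(E)$ for every Borel set $E\subset\M\setminus U$.
\end{enumerate}
In particular, $G_j(Z)$ is positively aligned with $\M$ for large $j$ if $K\ne\M$, and
\[
\liminf_j\QQ_{G_j}(\M)\ge1-\PP(K),\qquad \limsup_j\JSD(\PP,\QQ_{G_j})\le\PP(K)\log2 .
\]
\end{theorem}

Statement (i) is about sample quality, and (ii) says that no mode outside $U$ is dropped or reweighted. Intuitively, the capacity constraint pulls on the generator with a force proportional to $-S$. The $W_1$ loss resists like dry friction, and it gives way only where the load is largest.

A part of the same proof handles a penalty in place of a budget.

\begin{theorem}\label{thm:pen}
There is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, the minimizers of $W_1+\lambda R$ are precisely the cheapest exact generators. In particular,
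\begin{equation}\label{eq:calm}
W_1(G)\ge\lambda_0\,(B_*-R(G))\qquad\text{for every generator }G .
\end{equation}
\end{theorem}

\section{Adaptive Gradient and Loss of Alignment}

\subsection{The Wasserstein $W_p$ distance for $p>1$}

For $p>1$ the pull of the data on a sample vanishes as the sample approaches its target. It can balance a normal stress only from some distance away.

\begin{theorem}\label{thm:p}
Let $1<p<\infty$, let $\lambda_j\downarrow0$, and let $G_j$ minimize $W_p^p+\lambda_jR$. Then $G_j$ is $W_p$-optimal at the budget $B_j=R(G_j)$, with $B_j<B_*$ and $B_j\to B_*$. After passing to a subsequence, $G_j$ converges in $C^1$ to a cheapest exact generator $G_*$ with stress $S\in L^{p/(p-1)}$, and
\[
\limsup_j\QQ_{G_j}(\M)\le\mu\{z:\ S(z)\text{ is tangent to $\M$ at }G_*(z)\}.
\]
If the right side is zero, then the $k$-dimensional measure of $G_j(Z)\cap\M$ tends to $0$, and $\JSD(\PP,\QQ_{G_j})\to\log2$.
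\end{theorem}

Theorem~\ref{thm:main} applies to these same budgets $B_j$, so the two losses are compared at equal capacity.

\subsection{Ellipsoids}

The following family shows both behaviors in every dimension. It also shows that the condition $K\neq\M$ for positive alignment cannot be dropped.

\begin{proposition}\label{prop:ex}
Let $Z$ be the unit sphere in $\R^{k+1}$, let $T:\R^{k+1}\to\R^n$ be linear and injective, and let $\PP=T_\#\mu$.
\begin{enumerate}
\item[(a)] For every cheapest exact generator, the stress is nowhere tangent to $\M$, and $K$ is the set of points of $\M$ farthest from the origin.
\item[(b)] Suppose the ellipsoid $\M$ has a unique longest axis, and let $U$ be a neighborhood of its two tips. For all $B<B_*$ close enough to $B_*$, every $W_1$-optimal generator at budget $B$ satisfies $\QQ_G=\PP$ on $\M\setminus U$.
\item[(c)] For all $0<B<B_*$, every $W_2$-optimal generator at budget $B$ has $G(Z)\cap\M=\emptyset$.
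\item[(d)] If $T$ is an isometry, so that $K=\M$, then (c) holds for $W_1$ too.
\end{enumerate}
\end{proposition}

\section{Discussions and Future Work}

\citet{lui} propose combining Wasserstein and Jensen-Shannon terms in order to obtain both geometric gradients and alignment. In our setting the second term is not needed for alignment at the optimum. Theorem~\ref{thm:pen} extends at once to any loss that dominates $W_1$ and vanishes at $\PP$. One example is $W_1+W_2^2$, which also keeps the adaptive long-range pull of $W_2^2$.

Our results concern population minimizers, with a closed latent space of the right dimension. Several questions remain. We expect that $\PP(K)=0$ and that the stress is almost nowhere tangent for generic data, but we have not proved this. Theorem~\ref{thm:p} covers the budgets selected by the penalty, and we do not know whether it holds along all budgets. It would also be interesting to treat latent spaces of the wrong topology, for which no exact generator exists.

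\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs}

We first derive the optimality conditions and write them in local coordinates. Section~\ref{sec:local} shows that a subcritical, nearly constant force implies exactness at a point. Section~\ref{sec:small} treats small Lagrange multipliers, and Section~\ref{sec:end} deduces the results above.

\subsection{Stationary generators}

For a \emph{pair} $(z,x')\in Z\times\M$ we call $G(z)$ its source and $x'$ its target. We write $u=G(z)-x'$ and $\hat u=u/|u|$, with $\hat 0=0$.

\begin{definition}
Let $\lambda\ge0$. A generator $G$ is \emph{$\lambda$-stationary} if there are a coupling $\gamma=\mu(dz)\gamma_z(dx')$ of $\mu$ and $\PP$, a $1$-Lipschitz function $\varphi$ on $\R^n$, and a measurable $F:Z\to\R^n$ with $|F|\le1$, such that:
\begin{enumerate}
\item[(S1)] $\lambda AG=-F$;
\item[(S2)] $\varphi(G(z))-\varphi(x')=|u|$ on $\supp\gamma$;
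\item[(S3)] $D(\varphi\circ G)=F\cdot DG$ almost everywhere;
\item[(S4)] $F(z)=\int\hat u\,d\gamma_z$ for almost every $z$ with $G(z)\notin\M$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:EL}
A $W_1$-optimal generator at budget $B$ is $\lambda$-stationary for some $\lambda\le B^{-1/2}$. A minimizer of $W_1+\lambda R$, with $\lambda>0$, is $2\lambda$-stationary.
\end{lemma}

\begin{proof}
Let $G$ be optimal at budget $B$. Let $V_\eps$ be the transport cost for $c_\eps(u)=(\eps^2+|u|^2)^{1/2}$, so that $W_1\le V_\eps\le W_1+\eps$. Let $G_\eps$ minimize $V_\eps(G')+\|G'-G\|_{L^2}^2$ over $\{R\le B\}$, and let $\gamma_\eps$ be an optimal coupling for it. Then $\|G_\eps-G\|^2_{L^2}\le\eps$, so $G_\eps\to G$ in $C^1$ as $\eps\to0$.

With $\gamma_\eps$ held fixed, $G_\eps$ solves a differentiable convex problem on a ball. Hence
\[
\lambda_\eps AG_\eps=-F_\eps-2(G_\eps-G),\qquad F_\eps(z)=\int\nabla c_\eps(G_\eps(z)-x')\,d\gamma_{\eps,z},
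\]
where $\lambda_\eps\ge0$ vanishes unless $R(G_\eps)=B$. Pairing with $G_\eps$ gives $\lambda_\eps\le(1+2\sqrt\eps)B^{-1/2}$.

By Kantorovich duality there is $\chi_\eps\in C(\M)$ with the following property. In the $1$-Lipschitz function $\varphi_\eps(x)=\min_{x'\in\M}[c_\eps(x-x')+\chi_\eps(x')]$, the minimum at $x=G_\eps(z)$ is attained at $x'$ for all $(z,x')\in\supp\gamma_\eps$. For such pairs,
\[
\varphi_\eps(G_\eps(z))-\varphi_\eps(x')\ge|G_\eps(z)-x'|-\eps .
\]
Moreover, $c_\eps(G_\eps(\cdot)-x')+\chi_\eps(x')$ touches $\varphi_\eps\circ G_\eps$ from above at $z$. Thus $D(\varphi_\eps\circ G_\eps)=F_\eps\cdot DG_\eps$ almost everywhere.

Normalize $\varphi_\eps(0)=0$. Along a subsequence, $\lambda_\eps$ converges, $\varphi_\eps$ converges locally uniformly, and $F_\eps$ and $\gamma_\eps$ converge weakly$^*$. The limits satisfy (S1)--(S3). They satisfy (S4) because $\nabla c_\eps(G_\eps(z)-x')\to\hat u$ locally uniformly on $\{G\notin\M\}\times\M$.

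For the penalized problem, add $\lambda R$ to the objective and drop the constraint. The same argument applies with $\lambda_\eps=2\lambda$.
\end{proof}

\subsection{Local pictures}

Every exact generator $G_*$ is a covering map onto $\M$. Indeed, if $DG_*(z)$ had rank below $k$, the ball of radius $\delta$ about $z$ would map into a set of $\PP$-measure $o(\delta^k)$, contradicting exactness. So $G_*$ is a local diffeomorphism between closed connected manifolds. The same is true of $\pi\circ G$ when $G$ is $C^1$-close to $G_*$.

Write $v=(v^\parallel,v^\perp)\in\R^k\times\R^{n-k}$, $\DD_r=\{y\in\R^k:|y|<r\}$ and $\cC_r=\DD_r\times\{|v^\perp|<1\}$. Given a stationary generator, a point $x\in\M$ and $\sigma>0$, we form the \emph{picture at $(x,\sigma)$} as follows. Apply a rigid motion that takes $x$ to $0$ and $T_x\M$ to $\R^k\times\{0\}$. Then divide lengths and $\varphi$ by $\sigma$, and masses by $\sigma^k$. This preserves (S2)--(S4). A picture is \emph{$\Lambda$-regular} if the next two conditions hold.

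\begin{enumerate}
\item[(R1)] $\M\cap\cC_1$ is a graph $X_0(y)=(y,f(y))$ over $\DD_1$, on which $\PP=q_0(y)dy$. The set $G^{-1}(\cC_1)$ consists of $d\le\Lambda$ disjoint sheets, each parametrized by $y\in\DD_1$. On the $i$-th sheet,
\[
G=X_i(y)=(y,f(y)+h_i(y)),\qquad\mu=q_i(y)dy,\qquad F=F_i(y).
\]
We have $|f|,|f+h_i|\le\frac12$ and $q_i\ge1/\Lambda$. The $C^2$ norms of $f,h_i$ and the $C^1$ norms of $q_0,\dots,q_d$ are at most $\Lambda$.
\item[(R2)] Put $\rho_1=q_1-q_0$ and $\rho_i=q_i$ for $i\ge2$. For $1\le i\le d$,
\[
\cA_ih_i=-F_i^\perp+Dh_i(0)F_i^\parallel+b_i+E_i,\qquad
\cA_i\rho_i=q_i(0)\dv(F_i^\parallel+E_i').
\]
Here $\cA_i$ is a homogeneous differential operator with constant coefficients, whose symbol lies between $\Lambda^{-1}|\xi|^{2s}$ and $\Lambda|\xi|^{2s}$. The vector $b_i$ is constant, and $\int_{\DD_r}(|E_i|^2+|E_i'|^2)\le\Lambda r^{k+1}$ for all $r\le1$.
\end{enumerate}
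By construction $f(0)=0$ and $Df(0)=0$.

\begin{lemma}\label{lem:chart}
Let $G_j$ be $\lambda_j$-stationary and converge in $C^1$ to an exact generator. Suppose that either
\begin{enumerate}
\item[(a)] $\lambda_j\to\lambda_*\in(0,\infty)$, and $\sigma_j$ is a sufficiently small constant; or
\item[(b)] $0<\lambda_j\to0$, $\sigma_j=\lambda_j^{1/(2s-1)}$, and $\max_Z\dist(G_j,\M)=o(\sigma_j)$.
\end{enumerate}
Then there is $\Lambda$ such that the picture of $G_j$ at $(x,\sigma_j)$ is $\Lambda$-regular for all $x\in\M$ and all large $j$.
\end{lemma}

\begin{proof}
We drop the index $j$. In both cases $\dist(G,\M)/\sigma\to0$ uniformly. The covering property and $C^1$ convergence therefore give the sheets, the bounds by $\frac12$, and the lower bound on $q_i$.

Fix a sheet and write $G=(Y,W)$ in the picture. Take a latent chart centered at the point where $Y=0$, dilate it by $1/\sigma$, and change it linearly so that $DY(0)=I$. Then (S1) reads $\lambda\sigma^{1-2s}\tilde AG=-F+b$, with $b$ a bounded constant. Here $\tilde A$ is $\sigma^{2s}A$ in the new chart, which is uniformly elliptic with uniformly smooth coefficients. The factor $\lambda\sigma^{1-2s}$ is bounded above and below, and $G$ is locally bounded in $C^1$. Interior $L^{2k}$ estimates bound $G$ in $W^{2s,2k}\subset C^{2s-1,1/2}$ on the sheet. The same bound follows for $\Theta=Y^{-1}$. We have
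\[
h_i=W\circ\Theta-f,\qquad q_i=(m\circ\Theta)\det D\Theta,
\]
where $m$ is the smooth density of $\mu$. This proves (R1).

Write $v\approx v'$ if $v-v'$ is a constant plus a function $E$ with $\int_{\DD_r}|E|^2\le Cr^{k+1}$ for all $r\le1$. Functions bounded in $C^{0,1/2}$ are $\approx0$. By H\"older's inequality, so are functions bounded by $C|y|(1+|D^{2s}G\circ\Theta|)$. In the chain rule we may thus discard the terms with at most $2s-1$ derivatives of $G$, and freeze the coefficients of the other terms at $0$. For $|\alpha|=2s$ and $|\alpha'|=2s-1$ this gives
\[
\partial^\alpha\Theta\approx-(\partial^\alpha Y)\circ\Theta,\qquad
\partial^\alpha h_i\approx(\partial^\alpha W)\circ\Theta+Dh_i(0)\partial^\alpha\Theta,\qquad
\partial^{\alpha'}\rho_i\approx q_i(0)\dv\partial^{\alpha'}\Theta .
\]
Let $\cA_i$ be the principal part of $\lambda\sigma^{1-2s}\tilde A$ at $0$. Then $(\cA_iG)\circ\Theta\approx-F_i$, so $\cA_i\Theta\approx F_i^\parallel$. The second relation gives the equation for $h_i$. Differentiating the third once gives the equation for $\rho_i$.
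\end{proof}

\subsection{Local exactness}\label{sec:local}

Fix a smooth radial probability density $\kappa$ supported in $\DD_{1/2}$. Fix $\eta\in C_c^\infty(\DD_{3/4};[0,1])$ with $\eta=1$ on $\DD_{1/2}$. In a $\Lambda$-regular picture, let $\Gamma_r$ be the set of pairs in $\supp\gamma$ whose source or target lies in $\cC_r$. For $r\le1$ define
\[
\bar F_i(r)=\int F_i(ry)\kappa(y)\,dy,\qquad
\ell(r)=\frac1r\sup_{\Gamma_r}|u|,\qquad
e(r)=\frac1{r^{k+2s}}\int_{\Gamma_r}|u|\,d\gamma,
\]
and the excess
\[
\cE(r)=e(r)+\sum_{i=1}^d\|F_i(r\,\cdot)-\bar F_i(r)\|^2_{H^{-s}(\DD_1)}+r^{1/8}.
\]

We use two standard estimates. First, if $\cA$ is elliptic of order $m$ with constant coefficients, then for all integers $t$ and $N$,
\begin{equation}\label{eq:ell}
\|v\|_{H^{t+m}(\DD_{9/10})}\le C\big(\|\cA v\|_{H^t(\DD_1)}+\|v\|_{H^{-N}(\DD_1)}\big).
\end{equation}
Second, $\|v\|_{H^{1-s}(\DD_1)}\le C\|\nabla v\|_{H^{-s}(\DD_1)}$ whenever $\int\kappa v=0$ \citep{necas}.

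\begin{lemma}\label{lem:fourier}
Let $m>m'\ge0$ be integers. Consider a sequence of homogeneous constant-coefficient operators $\cA,\cB$ of orders $2m,2m'$, with symbols $a,b$ uniformly comparable to $|\xi|^{2m},|\xi|^{2m'}$. Suppose that along the sequence, on $\DD_{9/10}$, we have $v\rightharpoonup0$ in $H^{m-m'}$, $w\rightharpoonup0$ in $H^{m'-m}$, and $\cA v+\cB w\to0$ in $H^{-m-m'}$. Then, for some $c'>0$,
\[
\int\eta^2vw\le-c'\|\eta w\|^2_{H^{m'-m}}+o(1).
\]
\end{lemma}

\begin{proof}
Commutators with $\eta$ have lower order. By Rellich's theorem, $(1+\cA)(\eta v)+\cB(\eta w)\to0$ in $H^{-m-m'}(\R^k)$. Plancherel's theorem gives $\int\eta^2vw=-\int\frac b{1+a}|\widehat{\eta w}|^2\,d\xi+o(1)$. The multiplier is comparable to $|\xi|^{2(m'-m)}$ for $|\xi|\ge1$, and $\widehat{\eta w}\to0$ uniformly for $|\xi|\le1$.
\end{proof}

\begin{lemma}[Excess decay]\label{lem:decay}
Given $\Lambda$ and $c\in(0,\frac12)$, there are $\theta\in(0,\frac14)$ and $\eps_0>0$ with the following property. If a $\Lambda$-regular picture satisfies $\cE(r)\le\eps_0$, $\ell(r)\le\frac1{10}$ and $\max_i|\bar F_i(r)|\le1-c$, then $\cE(\theta r)\le\frac12\cE(r)$ and $\ell(\theta r)\le\frac1{10}$.
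\end{lemma}

\begin{proof}
The value of $\theta$, which depends only on $\Lambda,k,n,s$, is specified at the end. Suppose the lemma fails along a sequence of pictures and radii with $\eps^2:=\cE(r)\to0$. We suppress the index and pass to subsequences freely, so that $d$ is fixed and $\cA_i$ and $q_i(0)$ converge. Note that $r\to0$ and $r^{1/4}\le\eps^4$. Put $e=e(r)$, $\bar F_i=\bar F_i(r)$ and $\tau=r^{2s-1}\le r^3$. On $\DD_1$ define
\begin{gather*}
H_i=r^{-2s}h_i(r\,\cdot),\qquad \varrho_i=\tau^{-1}\rho_i(r\,\cdot),\qquad\varrho=\sum_i\varrho_i,\qquad g_i=F_i(r\,\cdot)-\bar F_i,\\
\Pi=r^{-1}\varphi(X_0(r\,\cdot)),\qquad J_i=r^{-1}\varphi(X_i(r\,\cdot))-\Pi .
\end{gather*}
Thus $|J_i|\le\tau|H_i|$, and $\Pi$ is $(1+Cr)$-Lipschitz.

\medskip\noindent\emph{Step 1: linear equations and bounds.}
Both ends of a pair in $\Gamma_r$ lie in $\cC_{2r}$, where $|Df|\le Cr$. If its source is $X_i(y)$, it follows that $|h_i(y)|\le2|u|$. Hence $\|H_i\|_{L^1(\DD_1)}\le Ce$. Comparing $h_i$ with its affine Taylor polynomial then gives $|h_i|\le Cr^2$ and $|Dh_i|\le Cr$ on $\DD_r$.

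By (R2), $\cA_iH_i+g_i^\perp$ is a constant plus an error of size $O(r^{1/2})$ in $L^2(\DD_1)$. Testing with $\kappa$ shows that the constant is $O(e+r^{1/2})$. Therefore
\begin{equation}\label{eq:H}
\|\cA_iH_i+g_i^\perp\|_{L^2(\DD_1)}\le C\eps^2 .
\end{equation}

By (S3), $\nabla(\Pi+J_i)=F_i^\parallel(r\,\cdot)+O(r)$. Also $|J_i|\le Cr$ on $\DD_1$. Put $\bar\xi=\int\kappa\nabla\Pi$ and $\psi(y)=\Pi(y)-\bar\xi\cdot y-\int\kappa\Pi$. Then, for every $i$,
\begin{equation}\label{eq:psi}
|\bar\xi-\bar F_i^\parallel|\le Cr,\qquad\|\nabla\psi-g_i^\parallel\|_{H^{-1}(\DD_1)}\le Cr .
\end{equation}
So $\|\psi\|_{H^{1-s}(\DD_1)}\le C\eps$. As $\psi$ is uniformly Lipschitz, $\|\psi\|_\infty\to0$.

By (R2) and \eqref{eq:psi}, $\cA_i\varrho_i=q_i(0)\Delta\psi+O(r^{1/2})$ in $H^{-2}(\DD_1)$. Define
\[
\cA=\prod_i\cA_i,\qquad\cB=-\Delta\sum_iq_i(0)\prod_{l\ne i}\cA_l .
\]
These operators have positive symbols and orders $2sd$ and $2s(d-1)+2$. Apply $\prod_{l\ne i}\cA_l$ to the $i$-th equation and sum over $i$. This yields
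\begin{equation}\label{eq:rho}
\|\cA\varrho+\cB\psi\|_{H^{s-1-2sd}(\DD_1)}\le Cr^{1/2}.
\end{equation}
Since $\gamma$ is a coupling, $|\int g\varrho|\le\operatorname{Lip}(g)\,e$ for $g\in C_c^1(\DD_1)$. So both $\varrho$ and $H_i$ are $O(\eps^2)$ in $H^{-N}(\DD_1)$ for large $N$. Now use \eqref{eq:ell}, the bound $|g_i|\le2$, and the embedding $H^{2s}\subset C^1$. On $\DD_{9/10}$ we obtain
\begin{equation}\label{eq:bounds}
\|H_i\|_{H^s}+\|\varrho\|_{H^{s-1}}\le C\eps,\qquad\|H_i\|_{C^1}\le C .
\end{equation}

\medskip\noindent\emph{Step 2: a local bound on the transport cost.}
Divide lengths and $\varphi$ by $r$, and masses by $r^k$. The pairs in $\Gamma_r$ now have length at most $\frac1{10}$ and total cost $\tau e$. Consider a pair with source over $y\in\DD_1$ on sheet $i$ and target over $y'\in\DD_1$. Put $t=y-y'$ and $w=(0,\tau H_i(y))$. Then
\begin{equation}\label{eq:u}
u=(t,0)+w+O(r|t|),\qquad|w|\le2|u|,\qquad|u|=J_i(y)+\Pi(y)-\Pi(y'),
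\end{equation}
where the last identity is (S2). In particular $|u|\le(1-c+Cr)|u|+Cr+2\|\psi\|_\infty$. This applies to every pair in $\Gamma_{\theta r}$, so $\ell(\theta r)\to0$.

For a function $\Phi$ of the pair, write $I[\Phi]=\int_{\Gamma_r}\eta^2(y)\Phi\,d\gamma$. Inside $I$, the index $i$ is the sheet of the source. We have $I[1]\le C$. For bounded $g$ on $\DD_1$, integrate $(\eta^2g)(y)-(\eta^2g)(y')$ against $\gamma$ to get
\begin{equation}\label{eq:marg}
I[g(y)-g(y')]=\tau\int\eta^2g\varrho+O(\tau e\|g\|_\infty).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
I[J_i]\le I[F\cdot w]+C\tau r^{1/4}.
\end{equation}
For smooth $\varphi$ this would be a Taylor expansion in the normal direction. As $\varphi$ is only Lipschitz, we prove it by averaging.

Let $\sharp$ denote convolution with $r^{-k}\kappa(\cdot/r)$, and put $\zeta=\nabla\Pi^\sharp$. Near $\supp\eta$ we have $|\Pi-\Pi^\sharp|\le Cr$ and $|D\zeta|\le C/r$. Since $\tau\le r^3$,
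\begin{equation}\label{eq:taylor}
\Pi^\sharp(y)-\Pi^\sharp(y-v)=\zeta(y)\cdot v+O(\tau r)\qquad\text{for }|v|\le\tau r^{-1/2}.
\end{equation}
By \eqref{eq:bounds}, $|J_i|\le C\tau$ on $\DD_{9/10}$. Moving the convolution onto the Lipschitz weight $\eta^2q_i(r\,\cdot)$ gives $I[J_i-J_i^\sharp]=O(\tau r)$. Formula \eqref{eq:marg} uses $g$ only on $\DD_{9/10}$, so we may apply it to $g=\Pi-\Pi^\sharp$. Together with \eqref{eq:u}, this gives
\begin{equation}\label{eq:moll}
I[|u|]=I[J_i^\sharp(y)+\Pi^\sharp(y)-\Pi^\sharp(y')]+O(\tau r).
\end{equation}
Call a pair \emph{short} if $|t|\le\tau r^{-1/2}$, and let $I_0$ be $I$ restricted to short pairs. By Markov's inequality, the other pairs in $\Gamma_r$ have mass at most $r^{1/2}$. On them, the integrand on the right of \eqref{eq:moll} is at most $C\tau+(1+Cr)|u|$. Removing them and using \eqref{eq:taylor} gives
\begin{equation}\label{eq:lower}
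I_0[|u|]\le I_0[J_i^\sharp+\zeta\cdot t]+C\tau r^{1/2}.
\end{equation}

Next, since $\varphi$ is $1$-Lipschitz,
\[
J_i(y)+\Pi(y)-\Pi(y-v)\le|(v,\tau H_i(y))|+Cr|v| .
\]
Convolve in $y$ with $v$ fixed, and use \eqref{eq:bounds} and \eqref{eq:taylor}. For all $y\in\supp\eta$ and $|v|\le\tau r^{-1/2}$ we get
\[
J_i^\sharp(y)+\zeta(y)\cdot v\le|(v,\tau H_i(y))|+C\tau r^{1/2}.
\]
For a short pair take $v=(1-\beta)t$, where $\beta=r^{1/4}$. Then $(v,\tau H_i(y))=(1-\beta)u+\beta w+O(\tau r^{1/2})$. We use the inequality $|a+b|\le|a|+\hat a\cdot b+|b|^2/(2|a|)$ with $a=(1-\beta)u$ and $b=\beta w$. Since $|w|\le\min(2|u|,C\tau)$, we obtain, also when $u=0$,
\[
J_i^\sharp+(1-\beta)\zeta\cdot t\le(1-\beta)|u|+\beta\,\hat u\cdot w+C\tau r^{1/2}.
\]
Apply $I_0$, insert \eqref{eq:lower} on the right, and divide by $\beta$. The result is
\[
I_0[J_i^\sharp]\le I_0[\hat u\cdot w]+C\tau r^{1/4}.
\]
Restoring the other pairs and removing $\sharp$ costs $O(\tau r^{1/2})$. Finally $I[\hat u\cdot w]=I[F\cdot w]$ by (S4), because $w$ depends only on the source and vanishes when the source is on $\M$. This proves \eqref{eq:claim}.

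Combining \eqref{eq:u}, \eqref{eq:claim} and \eqref{eq:marg} with $g=\psi$, we find
\[
I[|u|]\le I[F\cdot w+\bar\xi\cdot t]+\tau\int\eta^2\psi\varrho+o(\tau\eps^2).
\]
By \eqref{eq:psi} and \eqref{eq:u}, $F\cdot w+\bar\xi\cdot t=\bar F_i\cdot u+\tau g_i^\perp\cdot H_i+O(r|u|)$. Since $|\bar F_i|\le1-c$, the first and last terms can be absorbed on the left. Replacing $q_i(r\,\cdot)$ by $q_i(0)$ costs $O(\tau r)$. Hence
\begin{equation}\label{eq:cacc}
\frac c{2\tau}I[|u|]\le\sum_iq_i(0)\int\eta^2g_i^\perp\cdot H_i+\int\eta^2\psi\varrho+o(\eps^2).
\end{equation}

\medskip\noindent\emph{Step 3: the blow-up limit.}
By Step 1, $H_i/\eps\rightharpoonup0$ in $H^s$ and $\varrho/\eps\rightharpoonup0$ in $H^{s-1}$ on $\DD_{9/10}$. By \eqref{eq:H}, $g_i^\perp/\eps\rightharpoonup0$ in $H^{-s}$ there. Let $\psi_\infty$ be the weak limit of $\psi/\eps$ in $H^{1-s}(\DD_1)$. By \eqref{eq:rho} it solves $\cB_\infty\psi_\infty=0$ in $\DD_1$, where $\cB_\infty=\lim\cB$ is elliptic. So $\psi_\infty$ is smooth, and $|D^2\psi_\infty|\le C(\Lambda,k,n,s)$ on $\DD_{1/2}$.

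Apply Lemma~\ref{lem:fourier} to the components of $(H_i/\eps,\,g_i^\perp/\eps)$, with the operators $(\cA_i,1)$. Apply it also to $(\varrho/\eps,\,\psi/\eps-\psi_\infty)$, with the operators $(\cA,\cB)$. Since $\int\eta^2\psi_\infty\varrho/\eps\to0$, inequality \eqref{eq:cacc} gives
\[
\frac{I[|u|]}{\tau\eps^2}+\sum_i\|\eta g_i^\perp/\eps\|^2_{H^{-s}}+\|\eta(\psi/\eps-\psi_\infty)\|^2_{H^{1-s}}\to0 .
\]
Pairs in $\Gamma_{\theta r}$ have $\eta(y)=1$, so $e(\theta r)=o(\eps^2)$. With \eqref{eq:psi} we also get $g_i/\eps\to(\nabla\psi_\infty,0)$ strongly in $H^{-s}(\DD_{1/2})$. Consequently
\[
\limsup\frac{\cE(\theta r)}{\eps^2}\le d\,\Big\|\nabla\psi_\infty(\theta\,\cdot)-\int\kappa\,\nabla\psi_\infty(\theta\,\cdot)\Big\|^2_{H^{-s}(\DD_1)}+\theta^{1/8}\le C_0\theta^2+\theta^{1/8},
\]
where $C_0=C_0(\Lambda,k,n,s)$. If $\theta$ is chosen so that the right side is below $\frac12$, both conclusions eventually hold. This is a contradiction.
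\end{proof}

\begin{proposition}[Local exactness]\label{prop:local}
Given $\Lambda$ and $c\in(0,\frac12)$, there is $\eps_1>0$ with the following property. Suppose a $\Lambda$-regular picture satisfies, at some radius $r$,
\begin{equation}\label{eq:hyp}
\cE(r)\le\eps_1,\qquad\ell(r)\le\tfrac1{10},\qquad\max_i|\bar F_i(r)|\le1-2c .
\end{equation}
Then $h_i(0)=0$ for all $i$, and $\sum_{i=1}^dq_i(0)=q_0(0)$. Moreover $|\bar F_i(\theta^{m+1}r)-\bar F_i(\theta^mr)|\le C2^{-m/2}$ for all $m\ge0$.
\end{proposition}

\begin{proof}
Testing against $\theta^{-k}\kappa(\cdot/\theta)$ gives $|\bar F_i(\theta r)-\bar F_i(r)|\le C\cE(r)^{1/2}$ at every radius. Choose $\eps_1\le\eps_0$ with $C\eps_1^{1/2}\sum_{m\ge0}2^{-m/2}\le c$. By induction, Lemma~\ref{lem:decay} applies at each radius $\theta^mr$, and $\cE(\theta^mr)\le2^{-m}\eps_1$. As in Step 1, the $\kappa$-averages of $h_i$ and of $\sum_i\rho_i$ at radius $\theta^mr$ are $O((\theta^mr)^{2s-1})$. These functions are continuous, so they vanish at $0$.
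\end{proof}

For the picture at $(x,\sigma)$, the conclusion says that $G(z)=x$ whenever $\pi(G(z))=x$, and that $\pi_\#\QQ_G$ and $\PP$ have the same density at $x$. We then say that $G$ is \emph{exact at $x$}.

\subsection{Small multipliers}\label{sec:small}

\begin{lemma}\label{lem:small}
Let $G_j$ be $\lambda_j$-stationary and converge in $C^1$ to an exact generator, and let $\lambda_j\to0$. Then for large $j$, $G_j$ is exact and its force $F$ has a continuous representative.
\end{lemma}

\begin{proof}
We drop $j$ from $G,F,\varphi,\gamma$. Put $\sigma_j=\lambda_j^{1/(2s-1)}$. Suppose first that $\lambda_j>0$, and take any points $z_j\in Z$. In a chart, and along a subsequence, $(G(z_j+\sigma_j\cdot)-G(z_j))/\sigma_j$ converges in $C^1_{\rm loc}$ to a linear map. The rescaled operators $\sigma_j^{2s}A$ converge to a homogeneous operator of order $2s$, which annihilates linear maps. By (S1),
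\begin{equation}\label{eq:weak}
F(z_j+\sigma_j\cdot)\rightharpoonup0\quad\text{weakly$^*$ on bounded sets, for every choice of }z_j .
\end{equation}
If $\lambda_j=0$, then $F=0$, and the same holds at any scale.

Let $\ell_j=\max_{\supp\gamma}|u|$. We claim that for every $a>0$ we have $\ell_j\le a\sigma_j$ for large $j$. Suppose $\ell_j>a\sigma_j$ along a subsequence. For the indices with $\lambda_j=0$, temporarily set $\sigma_j=\ell_j/j$. Then $0<\sigma_j=O(\ell_j)$, and \eqref{eq:weak} holds. By (S3) and Arzel\`a--Ascoli, $\varphi\circ G$ has oscillation $o(\sigma_j)$ on balls of radius $\sigma_j$, uniformly in the center. Chaining such balls gives
\[
|\varphi(G(z))-\varphi(G(z'))|\le o(1)\,(\dist_Z(z,z')+\sigma_j).
\]
Put $N=G-\pi\circ G$ and $\delta_j=\max|N|\le\ell_j$. Given $(z,x')\in\supp\gamma$, lift a shortest path in $\M$ from $\pi(G(z))$ to $x'$ through the covering $\pi\circ G$, starting at $z$. It ends at a point $z'$ with $\pi(G(z'))=x'$ and $\dist_Z(z,z')\le C\ell_j$. By (S2), $|u|\le o(\ell_j)+\delta_j$. Hence $\delta_j=(1-o(1))\ell_j$, and in particular $\ell_j\to0$.

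Choose $z_j$ with $|N(z_j)|=\delta_j$. Since $DN\to0$ uniformly, $N=N(z_j)+o(\ell_j)$ on the ball of radius $\sigma_j$ about $z_j$. For a pair in $\supp\gamma$ with $z$ in this ball, write $u=N(z)+v$. The vector $v=\pi(G(z))-x'$ is a chord of $\M$ of length at most $2\ell_j$, and $N(z)$ is normal at its endpoint. So $N(z)\cdot v=O(\ell_j^3)$, and
\[
|v|^2=|u|^2-|N(z)|^2+O(\ell_j^3)\le o(\ell_j^2).
\]
By (S4), $F$ is within $o(1)$ of the unit vector $N(z_j)/\delta_j$ almost everywhere on the ball. This contradicts \eqref{eq:weak} and proves the claim.

For large $j$ with $\lambda_j=0$, the claim gives $\ell_j=0$, and we are done. For the other indices, Lemma~\ref{lem:chart}(b) applies. Take $c=\frac14$, and fix $r$ with $r^{1/8}\le\eps_1/2$. In the pictures at $(x,\sigma_j)$, the claim gives $\ell(r)\to0$ and $e(r)\to0$. By \eqref{eq:weak}, $\bar F_i(r)\to0$ and $F_i(r\,\cdot)\to0$ in $H^{-s}(\DD_1)$. All these limits are uniform in $x$. By Proposition~\ref{prop:local}, $G$ is exact at every $x$ for large $j$, so it is exact.

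Fix such a $j$. For $z\in Z$, let $F^{(m)}(z)$ be the average $\bar F_i(\theta^mr)$ on the sheet through $z$ in the picture at $(G(z),\sigma_j)$, rotated back to the original coordinates. As $\kappa$ is radial and $G\in C^1$, this is a well-defined continuous function of $z$. It converges uniformly as $m\to\infty$ by Proposition~\ref{prop:local}. The limit equals $F$ at every Lebesgue point.
\end{proof}

\subsection{Proofs of the main results}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A cheapest exact generator multiplied by $(B_j/B_*)^{1/2}$ is admissible, so $W_1(G_j)\to0$. Along a subsequence, $G_j\to G_*$ in $C^1$ and weakly in $H^s$. The limit is exact and has $R(G_*)\le B_*$, so it is cheapest.

By Lemma~\ref{lem:EL}, $G_j$ is $\lambda_j$-stationary with $\lambda_j$ bounded. No $G_j$ is exact, so $\liminf\lambda_j>0$ by Lemma~\ref{lem:small}. Pass to a subsequence along which $\lambda_j\to\lambda_*>0$ and the normalized potentials converge locally uniformly to some $\varphi_*$. The forces converge weakly$^*$ to $F_*=-\lambda_*S$, and (S3) passes to the limit.

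For each $0<\lambda\le\lambda_*$, the generator $G_*$ is $\lambda$-stationary. To see this, use the coupling $x'=G_*(z)$, and multiply $F_*$ and $\varphi_*$ by $\lambda/\lambda_*$. Lemma~\ref{lem:small}, applied to the constant sequence $G_*$, shows that $S$ is continuous. By (S3), $\varpi=-\varphi_*|_\M/\lambda_*$ is a pressure. Since $|F_*|\le1$ and $\varphi_*$ is $1$-Lipschitz, we have $\lambda_*L\le1$.

Suppose that, along a further subsequence, $G_j$ is not exact at some $x_j\in\M\setminus U$. We may assume $x_j\to x_*\notin K$. By Lemma~\ref{lem:chart}(a), the pictures at $(x_j,\sigma)$ are $\Lambda$-regular for a fixed small $\sigma$, and we may assume that their frames converge. On the finite set $G_*^{-1}(x_*)$ we have $|F_*|<\lambda_*L\le1$. So $|F_*|\le1-4c$ there for some $c>0$.

Choose $r$ so small that the following hold in the picture of $G_*$ at $(x_*,\sigma)$, with the force $F_*$ and the coupling $x'=G_*(z)$: the closure of $\cC_r$ misses $K$, $\cE(r)\le\eps_1/2$, and $\max_i|\bar F_i(r)|\le1-3c$. This is possible because $F_*$ is continuous.

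Now consider the pictures of $G_j$ at this fixed radius. We have $e(r)\to0$, because $\int|u|\,d\gamma=W_1(G_j)$ by (S2) and duality. The averages $\bar F_i(r)$ and the $H^{-s}$ terms of $\cE(r)$ converge to those of $G_*$, because $L^2$ embeds compactly in $H^{-s}$. Finally, $\ell(r)\to0$. Otherwise, pairs in $\Gamma_r$ would converge to distinct points $x,x'\in\M$ with
\[
|\varpi(x)-\varpi(x')|=|x-x'|/\lambda_*\ge L|x-x'| .
\]
Both points would lie in $K$, yet one of them lies in the closure of $\cC_r$.

So \eqref{eq:hyp} holds for large $j$, and $G_j$ is exact at $x_j$, a contradiction. Hence, for large $j$, $G_j$ is exact at every point of $\M\setminus U$. This gives (i) and (ii).

By (ii), $\QQ_{G_j}(\M)\ge1-\PP(U)$. The two measures share a part of mass $1-\PP(U)$, so joint convexity gives $\JSD(\PP,\QQ_{G_j})\le\PP(U)\log2$. Let $U$ decrease to $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
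Suppose there are non-exact minimizers $G_j$ for some $\lambda_j\downarrow0$. Comparison with a cheapest exact generator gives $R(G_j)\le B_*$ and $W_1(G_j)\le\lambda_jB_*$. So a subsequence converges in $C^1$ to an exact generator. This contradicts Lemmas~\ref{lem:EL} and~\ref{lem:small}. Thus all minimizers are exact for small $\lambda$. The minimum value is then $\lambda B_*$, which proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Write $w_j=W_p(G_j)$ and $p'=p/(p-1)$. Varying $G_j$ with an optimal coupling $\gamma$ held fixed gives
\begin{equation}\label{eq:ELp}
2\lambda_jAG_j(z)=-p\int|u|^{p-1}\hat u\,d\gamma_z .
\end{equation}
If $w_j=0$, this forces $G_j=0$, which is not exact. So $w_j>0$. Comparison with a cheapest exact generator, \eqref{eq:calm} and $W_1\le W_p$ give
\[
0<w_j^p\le\lambda_j(B_*-B_j)\le\lambda_jw_j/\lambda_0 .
\]
Hence $w_j^{p-1}\le\lambda_j/\lambda_0$, $B_j<B_*$ and $B_j\to B_*$. Optimality at budget $B_j$ is immediate. As before, a subsequence converges in $C^1$ to a cheapest exact generator $G_*$.

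By \eqref{eq:ELp} and Jensen's inequality, $\|AG_j\|_{L^{p'}}\le p/(2\lambda_0)$. So $G_j$ is bounded in $W^{2s,p'}$, the limit $G_*$ lies in this space, and $G_j\to G_*$ in $W^{2s-1,p'}$.

Let $\nu(x)=x-\pi(x)$. At $x\in\M$, $D\nu(x)$ is the projection onto the normal space. For $G\in W^{2s,p'}\cap C^1$ with values near $\M$, we have $\nu\circ G\in W^{2s,p'}$ by the Gagliardo--Nirenberg inequalities. The chain rule gives
\[
A(\nu\circ G)=D\nu(G)AG+\Xi[G]\quad\text{almost everywhere},
\]
where $\Xi[G](z)$ is a continuous function of $z$ and of the derivatives of $G$ at $z$ of order at most $2s-1$. Therefore $\Xi[G_j]\to\Xi[G_*]=-D\nu(G_*)S$ in measure.

Let $Z_j=G_j^{-1}(\M)$. The function $\nu\circ G_j$ vanishes on $Z_j$, so $A(\nu\circ G_j)=0$ almost everywhere on $Z_j$. For $z\in Z_j$, the vector $u$ is a chord of $\M$, so $|D\nu(G_j(z))u|\le C|u|^2$. By \eqref{eq:ELp},
\[
\int_{Z_j}|\Xi[G_j]|\,d\mu=\int_{Z_j}|D\nu(G_j)AG_j|\,d\mu\le Cw_j^p/\lambda_j\le Cw_j\to0 .
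\]
It follows that $\mu(Z_j\cap\{D\nu(G_*)S\ne0\})\to0$. Since $\QQ_{G_j}(\M)=\mu(Z_j)$, this is the stated bound.

If $\mu(Z_j)\to0$, the measure of $G_j(Z)\cap\M=G_j(Z_j)$ tends to $0$, because the $G_j$ are uniformly Lipschitz. Data processing for the partition $\{\M,\R^n\setminus\M\}$ gives $\JSD(\PP,\QQ_{G_j})\to\log2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Put $\omega=(1+k)^s$ and $v_*=\int|x|^2d\PP$. For a generator $G$, let $m=\int G\,d\mu$ and $v=\int|G-m|^2d\mu$. Expansion in spherical harmonics gives
\begin{equation}\label{eq:poinc}
R(G)\ge|m|^2+\omega v,
\end{equation}
with equality exactly for affine $G$. Exact generators have $m=0$ and $v=v_*$. So $B_*=\omega v_*$, and the cheapest exact generators are linear.

(a) We have $S=\omega G_*$, and the position vector is nowhere tangent to $\M$. A pressure is $\varpi(x)=\omega|x|^2/2$. Let $a=\max_\M|x|$. For $x\ne x'$ in $\M$,
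\[
|\varpi(x)-\varpi(x')|\le\tfrac\omega2|x+x'|\,|x-x'|<\omega a|x-x'| .
\]
Thus $L=\omega a$ and $K=\{x\in\M:|x|=a\}$.

(b) By (a), $K$ consists of the two tips for every cheapest exact generator. A sequence of counterexamples with $B_j\to B_*$ would contradict Theorem~\ref{thm:main}.

(c) Put $t=(B/B_*)^{1/2}<1$. If $R(G)\le B$, then $v\le t^2v_*$ by \eqref{eq:poinc}. For any coupling of $X\sim\PP$ and $Y\sim\QQ_G$, the Cauchy--Schwarz inequality gives
\[
\mathbb E|X-Y|^2\ge|m|^2+(\sqrt{v_*}-\sqrt v)^2\ge(1-t)^2v_* .
\]
The generator $tT$ attains this bound, and equality forces $Y=tX$. So every optimal $G$ has $G(Z)=t\M$, which is disjoint from $\M$.

(d) Now $v_*=1$, and $\mathbb E|X-m|\ge1$ by symmetry and convexity. Testing with the $1$-Lipschitz function $|x-m|$ gives
\[
W_1(G)\ge\mathbb E|X-m|-\mathbb E|Y-m|\ge1-\sqrt v\ge1-t .
\]
Again $tT$ attains the bound. Equality forces $v=t^2$, hence $m=0$ by \eqref{eq:poinc}, and then $|Y|=t$ almost surely. So $G(Z)$ misses $\M$.
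\end{proof}

\end{document}
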